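\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\imp}{\operatorname{imp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Definition}[Lemma]{Definition}
\theoremstyle{definition}
\newtheorem{Example}[Lemma]{Example}

\title{Sharper performance bounds for distributed admission control in wireless networks under the $K$-hop interference model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
How much capacity is lost if each node of a wireless network must approve bandwidth demands after seeing only those within $d$ hops? For $d=1$ and the $2$-hop interference model, Ganesan bounded the loss factor by the product of an imperfection ratio and a covering number, and asked about general $d$ and $K$-hop interference. The present work gives a bound which is never larger than this product, is exact for bipartite networks, and is within a factor $5/4$ of the true value for triangle-free networks. The largest loss factor in this setting, over networks of maximum degree at most $\Delta$, is exactly $2\Delta-1$, whereas the product can be $\Omega(\Delta^2/\log\Delta)$.

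For all $K\ge3$ and $d\ge1$, the largest loss factor over these networks is shown to have order $\Delta^{\max\{K-d,\lfloor K/2\rfloor\}}$, with constants depending only on $K$. The $2$-hop model is an exception to this formula: for $K=2$ and every $d\ge2$, the largest loss factor is $O(\Delta/\sqrt{\log\Delta})$ and $\Omega(\Delta/\log\Delta)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Voice and video traffic is useful only if it receives a guaranteed bandwidth. Before a wireless network makes such a guarantee, it has to check that all the rates it has promised can be delivered together, despite interference between nearby links. This check is called admission control. Collecting every demand at one place is costly, so one would like each node to examine only its own surroundings. A node must then keep a safety margin for conflicts that it cannot see. The present paper studies how large this margin has to be.

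\subsection{System Model and Problem Formulation}

A network is a finite simple graph $G=(V,L)$ with at least one link. The set of neighbors of a node $v$ is $\Gamma(v)$. The distance between two links is the least distance between an end of one and an end of the other. In the \emph{$K$-hop interference model}, distinct links conflict if their distance is less than $K$. This relation defines the conflict graph $L_K(G)$ on the vertex set $L$. The case $K=2$ models the IEEE 802.11 MAC protocol.

A demand vector $\tau\in\mathbb{R}_{\ge0}^L$ specifies how long each link must be active, and $\tau(F)$ denotes $\sum_{e\in F}\tau(e)$. A schedule assigns durations to independent sets of $L_K(G)$. The least total duration of a schedule meeting all demands is the weighted fractional chromatic number
\[
T^*(\tau)=\chi_f(L_K(G),\tau),
\]
and $\tau$ is \emph{feasible} if $T^*(\tau)\le1$.

For $d\ge1$, let $G_{v,d}$ be the subgraph induced by the nodes within distance $d$ of $v$. Let $T^*(G_{v,d},\tau)$ be the value of $T^*$ after the demands outside $G_{v,d}$ are set to zero. Put
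\[
T_d^*(\tau)=\max_{v\in V}T^*(G_{v,d},\tau),\qquad
\beta_{K,d}(G)=\sup_{\tau\ne0}\frac{T^*(\tau)}{T_d^*(\tau)}.
\]
The ratio $\beta_{K,d}(G)$ is the \emph{worst-case performance} of distance-$d$ admission control on $G$. Its supremum over networks of maximum degree at most $\Delta$ is denoted $B_{K,d}(\Delta)$. As in \cite{G20}, $\beta(G)$ stands for $\beta_{2,1}(G)$ and $G_v$ for $G_{v,1}$.

The imperfection ratio $\imp(H)$ of a graph $H$ is the supremum of $\chi_f(H,\tau)/\omega(H,\tau)$, where $\omega(H,\tau)$ is the largest weight of a clique \cite{GM}. Let $\lambda(G)$ be the least integer such that every clique of $L_2(G)$ is covered by that many of the subgraphs $G_v$. The main theorem of Ganesan \cite[Theorems 13 and 15]{G20} is the bound
\begin{equation}\label{eq:old}
\beta(G)\le\imp(L_2(G))\,\lambda(G),
\end{equation}
together with the admission rule that follows from it.

\subsection{Summary of Results}

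The following results are obtained.

\begin{enumerate}
\item \emph{A stronger bound for the distance-$1$ algorithm under $2$-hop interference.} Every network of maximum degree at most $\Delta$ satisfies
\[
\lambda^*(G)\le\beta(G)\le\min\left\{\imp(L_2(G))\,\lambda^*(G),\ \tfrac54\mu(G),\ 2\Delta-1\right\}
\]
(Proposition~\ref{prop:lb} and Theorem~\ref{thm:ub}). Here $\lambda^*\le\lambda$ is the fractional version of $\lambda$, and $\mu(G)$ is the longest time needed to serve unit demands on a matching. The upper bound is exact if $G$ is bipartite or $L_2(G)$ is perfect, and is within a factor $5/4$ of $\beta(G)$ if $G$ is triangle-free. It can be smaller than \eqref{eq:old} by a factor $\Omega(\Delta/\log\Delta)$. Moreover, $B_{2,1}(\Delta)=2\Delta-1$.

\item \emph{The tradeoff between locality and performance for $K\ge3$.} For all $K\ge3$ and $d\ge1$,
\[
B_{K,d}(\Delta)=\Theta\bigl(\Delta^{\max\{K-d,\lfloor K/2\rfloor\}}\bigr),
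\]
with constants depending only on $K$ (Theorem~\ref{thm:tradeoff}). In terms of the maximum degree, this determines the order of the tradeoff asked for in \cite[Section 5]{G20}. In the worst case, each hop of information up to $\lceil K/2\rceil$ is worth a factor of order $\Delta$, and all further hops together are worth only a constant factor.

\item \emph{A sublinear bound for $K=2$ and $d\ge2$.} The preceding formula would predict order $\Delta$ here. In fact, for absolute constants $c,C>0$, all $d\ge2$ and all sufficiently large $\Delta$,
\[
\frac{c\,\Delta}{\ln\Delta}\le B_{2,d}(\Delta)\le\frac{C\,\Delta}{\sqrt{\ln\Delta}}
\]
(Proposition~\ref{prop:girth} and Theorem~\ref{thm:two}). The gap between these two bounds is not closed in this paper.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:perf} proves the lower bounds and then the upper bounds. Open problems are listed in Section~\ref{sec:conc}.

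\section{Related Work}\label{sec:related}

For $K=1$, Ganesan \cite{GToN} obtained the sharp factor $(2d+3)/(2d+2)$, which tends to $1$ as $d$ grows. The closest work to the present one is \cite{G20}, which treats $K=2$, $d=1$, proves \eqref{eq:old}, and evaluates $\beta$ for a family of rings. A journal version \cite{G23} considers a second distance-$1$ algorithm as well; the statements quoted here are those of \cite{G20}. The row constraints \cite{GMW,HR} are a sufficient condition for arbitrary conflict graphs, and their performance is governed by the induced star number \cite{G14}.

For unit demands, scheduling under $2$-hop interference is fractional strong edge-coloring. The idea of splitting the links into matchings and contracting each matching is due to Faudree, Gy\'arf\'as, Schelp and Tuza \cite{FGST}. Its fractional form, and the use of pendant edges for lower bounds, appear in \cite{CJKP}. The bound $\frac54\mu$ combines this idea with the factor $5/4$ known for $K=d=1$ \cite{G14}. Covering a neighborhood by balls of half the radius, as in Proposition~\ref{prop:general}, is a standard device for graph powers; see, for example, \cite{SS}.

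Logarithmic savings over greedy strong edge-coloring are known for $C_4$-free graphs \cite{Mah} and $K_{t,t}$-free graphs \cite{BBDX}. Kaiser and Kang \cite{KK} proved such savings for larger $K$ under a girth condition. Those results concern uniform demands and exclude a subgraph. Theorem~\ref{thm:two} allows arbitrary demands and subgraphs, and compares the global optimum with the local ones. One ingredient of its proof, Lemma~\ref{lem:entropy}, belongs to a line of work on graphs with colorable neighborhoods \cite{Alon,Joh,Dha,Dav}. The random process and entropy analysis used for that lemma are those of Dhawan \cite{Dha}, who builds on work of Johansson and of Martinsson and Steiner; they are adapted here to unequal marginals. The main new ingredients of the present paper are the gadgets of Lemma~\ref{lem:gadget} and the correlated sampling in Proposition~\ref{prop:light}.

\section{A Distributed Algorithm}\label{sec:algo}

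In a \emph{distance-$d$ algorithm}, each node $v$ accepts or rejects on the basis of the demands in $G_{v,d}$. Its rule may depend on the whole topology. A demand vector is admitted if all nodes accept, and only feasible vectors may be admitted. The algorithm has \emph{factor} $\rho$ if it admits every $\tau$ with $T^*(\tau)\le1/\rho$.

The algorithm analyzed here is the threshold rule of \cite{G20,GToN}: node $v$ accepts if $T^*(G_{v,d},\tau)\le1/\rho$. No other rule does better, so the lower bounds below apply to all distance-$d$ algorithms.

\begin{Lemma}\label{lem:opt}
If $\rho\ge\beta_{K,d}(G)$, the threshold rule is a distance-$d$ algorithm with factor $\rho$. No distance-$d$ algorithm on $G$ has a factor smaller than $\beta_{K,d}(G)$.
\end{Lemma}

\begin{proof}
The first assertion follows from $T_d^*\le T^*\le\beta_{K,d}(G)T_d^*$. For the second, take an algorithm with factor $\rho$ and let $T_d^*(\tau)\le1/\rho$. For each $v$, the restriction of $\tau$ to $G_{v,d}$ is admitted. Node $v$ cannot distinguish this restriction from $\tau$, so it accepts $\tau$. Thus $\tau$ is admitted and hence feasible. By scaling, $\beta_{K,d}(G)\le\rho$.
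\end{proof}

\section{Performance Analysis}\label{sec:perf}

\subsection{Preliminaries}

The function $T^*$ is monotone, positively homogeneous and subadditive, and hence convex. Observing a schedule at a random time shows that $T^*(\tau)\le c$ if and only if some random independent set contains each link $e$ with probability at least $\tau(e)/c$. These probabilities can be made exact by discarding links at random. Assigning time to the links greedily gives the \emph{row bound} \cite{GMW,HR}:
\begin{equation}\label{eq:row}
T^*(\tau)\le\max_{e\in L}\Bigl(\tau(e)+\sum_{f\text{ conflicts with }e}\tau(f)\Bigr).
\end{equation}

For $K=2$, two distinct links conflict if and only if an end of one is adjacent to an end of the other. This includes links that share an end.

To \emph{load} a set of nodes means to attach a new pendant link of demand $1$ to each of them, and to give all other links demand $0$. Two of these pendant links conflict exactly when the corresponding nodes are at distance at most $K-1$.

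\begin{Definition}
For $F\subseteq L$, let $\kappa(F)$ be the minimum of $\sum_v y_v$ over all $y\in\mathbb{R}_{\ge0}^V$ such that $\sum_{v:\,e\text{ lies in }G_v}y_v\ge1$ for each $e\in F$. Define
\[
\lambda^*(G)=\max_{F\text{ a clique of }L_2(G)}\kappa(F),\qquad
\mu(G)=\max_{M\text{ a matching of }G}\chi_f(L_2(G)[M]).
\]
\end{Definition}

Requiring $y$ to be integral turns $\lambda^*$ into $\lambda$, so $\lambda^*(G)\le\lambda(G)$. By linear programming duality,
\begin{equation}\label{eq:dual}
\kappa(F)=\max\{\tau(F):\ \tau\ge0,\ \tau(F\cap E(G_v))\le1\text{ for all }v\}.
\end{equation}

\subsection{Lower Bounds}

\begin{Proposition}\label{prop:lb}
Every network satisfies $\beta(G)\ge\lambda^*(G)$. If $G$ is triangle-free, then also $\beta(G)\ge\mu(G)$.
\end{Proposition}

\begin{proof}
Let $F$ be a clique of $L_2(G)$, and take an optimal $\tau$ in \eqref{eq:dual} supported on $F$. Then $T_1^*(\tau)\le1$ and $T^*(\tau)=\kappa(F)$. If $G$ is triangle-free, each $G_v$ is a star, so unit demands on a matching have $T_1^*\le1$.
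\end{proof}

\begin{Example}\label{ex:circ}
Take nodes $a_i,b_i$ for $i\in\mathbb{Z}_{2\Delta-1}$, and join $a_i$ to $b_i,b_{i+1},\dots,b_{i+\Delta-1}$. This network is bipartite and $\Delta$-regular. For $i\ne j$, one of the residues $i-j$ and $j-i$ lies in $\{1,\dots,\Delta-1\}$. Hence the links $a_ib_i$ conflict pairwise under $2$-hop interference, and $\beta\ge\mu\ge2\Delta-1$.
\end{Example}

\begin{Proposition}\label{prop:girth}
For all sufficiently large $\Delta$ and all $d\ge1$,
$B_{2,d}(\Delta)\ge\frac{\Delta-1}{4\ln(\Delta-1)}$.
\end{Proposition}

\begin{proof}
Bollob\'as \cite{Bol} proved that, for all sufficiently large $D$, there are $D$-regular graphs $H$ of arbitrarily large girth whose independence number is at most $2|V(H)|(\ln D)/D$. Take $D=\Delta-1$ and girth greater than $2d+1$, and load all nodes of $H$. The conflict graph on the pendant links is $H$, so $T^*\ge D/(2\ln D)$. Within any ball of radius $d$ this conflict graph is a forest, so $T_d^*\le2$.
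\end{proof}

\begin{Proposition}\label{prop:debruijn}
For $K\ge2$, $d\ge1$ and $\Delta\ge3$,
$B_{K,d}(\Delta)\ge\lfloor(\Delta-1)/2\rfloor^{K-1}/\Delta^{d-1}$.
\end{Proposition}

\begin{proof}
Put $q=\lfloor(\Delta-1)/2\rfloor$. The nodes of the de Bruijn graph are the words of length $K-1$ over $q$ letters. Distinct words are adjacent if one arises from the other by deleting the first letter and appending a letter. This graph has maximum degree at most $\Delta-1$ and diameter at most $K-1$. Load all its nodes. The pendant links conflict pairwise, so $T^*=q^{K-1}$. A ball of radius $d$ contains at most $\sum_{i=0}^{d-1}(\Delta-1)^i\le\Delta^{d-1}$ of them.
\end{proof}

For $K\ge3$ there is also a bound which does not weaken with $d$ and loses no logarithm. The first step is to realize a large complete multipartite conflict graph in a network of small degree.

\begin{Lemma}\label{lem:gadget}
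Let $K\ge3$, let $r=\lfloor K/2\rfloor$, and let $q\ge2$ be a power of $2$. There is a graph $W$ with a set of \emph{terminals}, partitioned into $q$ classes of a common size $s\in\{q^r/2,q^r\}$, such that:
\begin{enumerate}
\item[(a)] terminals have degree $q$, and other nodes have degree at most $2q$;
\item[(b)] distinct terminals are at distance at least $K/2$;
\item[(c)] distinct terminals are at distance at most $K-1$ if and only if their classes differ.
\end{enumerate}
\end{Lemma}

\begin{proof}
The graph will have terminals, \emph{hubs}, and auxiliary nodes. To attach a terminal to $q^j$ hubs at depth $j$ means to add a complete $q$-ary tree of depth $j$ whose root is the terminal, whose leaves are these hubs, and whose other nodes are new. If all terminals are attached at depth $j$, then a path between two terminals begins with $j$ links leading to a hub of the first, and ends with $j$ further links leading from a hub of the second.

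\emph{Case 1: $K=2r+1$.} Let $\F$ be the field of order $q^r$, and fix $P\subseteq\F$ with $|P|=q$. The terminals are the pairs $(i,x)\in P\times\F$, with class $i$. The hubs are the elements of $\F^2$. Attach $(i,x)$ at depth $r$ to the hubs $(z,x+zi)$, $z\in\F$.

Each hub is attached to one terminal of each class, which gives (a). Distinct terminals are at distance at least $2r=K-1$, with equality exactly when they share a hub. Terminals of one class share no hub. For $i\ne j$, the equation $x+zi=x'+zj$ has a solution $z$, so $(i,x)$ and $(j,x')$ share a hub. This gives (b) and (c).

\emph{Case 2: $K=2r$, where $r\ge2$.} Let $\F$ be the field of order $q^{r-1}$, and fix $P\subseteq\F$ with $|P|=q$. Choose an $\F_2$-linear isomorphism $(\psi,\varphi):\F\to X\times\F_2$, where $X$ is a vector space of size $q^{r-1}/2$. Write $[q]=\{1,\dots,q\}$. The terminals are the triples $(i,x,c)\in P\times X\times[q]$, with class $i$. The hubs are the elements of $\F\times X\times\F_2\times[q]$. Attach $(i,x,c)$ at depth $r-1$ to the hubs
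\[
\bigl(z,\ x+\psi(zi),\ \varphi(zi),\ c\bigr),\qquad z\in\F.
\]
In addition, join the hubs $(z,y,0,c)$ and $(z,y,1,c')$ for all $z,y,c,c'$.

Each hub is attached to at most one terminal of each class and is adjacent to $q$ hubs, which gives (a). Distinct terminals are at distance at least $2r-2\ge K/2$. Their distance is at most $2r-1$ exactly when they have a common hub or adjacent hubs. Two terminals of class $i$ have no common hub. They have no adjacent hubs either, because their hubs with first coordinate $z$ both have third coordinate $\varphi(zi)$. Finally, for terminals $(i,x,c)$ and $(j,x',c')$ with $i\ne j$, there is a $z$ such that
\[
\psi(z(i+j))=x+x',\qquad\varphi(z(i+j))=1.
\]
Their hubs with first coordinate $z$ are adjacent.
\end{proof}

Copies of $W$ will now be glued together at random. The analysis uses a first-moment estimate of the kind familiar from random constraint systems, followed by the deletion method of Erd\H{o}s \cite{Erd}.

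\begin{Theorem}\label{thm:lb}
For $K\ge3$, $\Delta\ge2K+7$ and every $d\ge1$,
\[
B_{K,d}(\Delta)\ge\frac18\left(\frac{\Delta-1}{2K+6}\right)^{\lfloor K/2\rfloor}.
\]
\end{Theorem}

\begin{proof}
Let $q$ be the largest power of $2$ with $(K+3)q+1\le\Delta$. Then $q\ge2$ and $q\ge(\Delta-1)/(2K+6)$. Take $W,r,s$ from Lemma~\ref{lem:gadget} and put $k=2r+3\le K+3$. Let $m$ be large, and let $R$ be a set of $N=mqs$ nodes. Form $k$ layers, each consisting of $m$ disjoint copies of $W$. Independently for each layer, identify its $N$ terminals with $R$ by a uniformly random bijection.

Call a subset of $R$ \emph{consistent} if it meets at most one class of each copy. There are $q^{km}$ ways to select a class in every copy. In any one layer, a given set of $2m$ terminals lies in the selected classes with probability at most $q^{-2m}$. The probability that there is a consistent set of size $2m$ is therefore at most
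\[
q^{km}\binom{N}{2m}q^{-2km}
\le\left(\frac{\mathrm{e}^2q^2s^2}{4q^k}\right)^m
\le\left(\frac{\mathrm{e}^2}{4q}\right)^m,
\]
which tends to $0$ as $m\to\infty$.

Let $\mathcal{H}$ be the bipartite incidence graph between $R$ and the $km$ copies. For fixed $j$, the expected number of cycles of length $2j$ in $\mathcal{H}$ is at most
\[
(Nkm)^j\left(\frac{qs}{N-2j}\right)^{2j},
\]
which is bounded as $m\to\infty$. Hence, for large $m$, there is an outcome in which every consistent set has size less than $2m$ and at most $N/2$ terminals lie on cycles of $\mathcal{H}$ of length at most $4d+4$. Delete these terminals from the network and from $\mathcal{H}$, and load the remaining terminals. The resulting network has maximum degree at most $kq+1\le\Delta$.

A path between consecutive terminals stays within one copy. By (b), a path between terminals that has a third terminal in its interior has length at least $K$. By (c), two pendant links therefore conflict exactly when their terminals belong to different classes of a common copy. Independent sets of pendant links correspond to consistent sets, and so
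\[
T^*\ge\frac{N/2}{2m}=\frac{qs}{4}.
\]

Now fix a node $v$. Let $W_0$ be a copy containing $v$, or containing the neighbor of $v$ if $v$ was added by the loading. Every terminal in $G_{v,d}$ is within distance $2d+1$ of $W_0$ in $\mathcal{H}$. The ball of radius $2d+2$ about $W_0$ in $\mathcal{H}$ is a tree, and it contains these terminals and all copies incident with them. Work outward from $W_0$. In each copy, assign the $q$ colors bijectively to the classes, in agreement with the color of its parent terminal if it has one. This properly colors the pendant links in $G_{v,d}$, so $T_d^*\le q$. Consequently $T^*/T_d^*\ge s/4\ge q^r/8$.
\end{proof}

\subsection{Upper Bounds}

\begin{Theorem}\label{thm:ub}
If $G$ has maximum degree at most $\Delta$, then
\[
\beta(G)\le\min\left\{\imp(L_2(G))\,\lambda^*(G),\ \tfrac54\mu(G),\ 2\Delta-1\right\}.
\]
If $L_2(G)$ is perfect, then $\beta(G)=\lambda^*(G)$. If $G$ is bipartite, then $\beta(G)=\mu(G)$, and the factor $\frac54$ is to be omitted from the bound.
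\end{Theorem}

\begin{proof}
Let $T_1^*(\tau)\le1$. Every set of pairwise conflicting links inside one $G_v$ then has total demand at most $1$. By \eqref{eq:dual}, every clique of $L_2(G)$ has total demand at most $\lambda^*(G)$, and the first bound follows. Perfect graphs have imperfection ratio $1$ \cite{GM}, so for them Proposition~\ref{prop:lb} gives equality.

By Edmonds' theorem \cite{Edm}, a nonnegative vector on $L$ is a convex combination of incidence vectors of matchings if and only if its sum at each node is at most $1$ and its sum inside each odd node set $U$ is at most $(|U|-1)/2$. The vector $\tau$ satisfies the node constraints. It also satisfies the constraints with $|U|=3$, since the links inside such a set conflict pairwise and lie in one $G_v$. For $|U|\ge5$, the demand inside $U$ is at most $|U|/2\le\frac54(|U|-1)/2$. Thus $\frac45\tau$ is a convex combination of matchings, and convexity gives $T^*(\tau)\le\frac54\mu(G)$. In a bipartite graph the node constraints suffice, so $T^*(\tau)\le\mu(G)$, and Proposition~\ref{prop:lb} again gives equality.

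Finally, every link that conflicts with $e=uv$ has an end in $(\Gamma(u)\cup\Gamma(v))\setminus\{u,v\}$. This set has at most $2\Delta-2$ nodes, each carrying total demand at most $1$. By \eqref{eq:row}, $T^*(\tau)\le2\Delta-1$.
\end{proof}

For a matching $M$, the graph $L_2(G)[M]$ is obtained by contracting $M$ and deleting the unmatched nodes. By the Four Color Theorem, it follows that $\beta(G)\le5$ for every planar network.

\begin{Lemma}\label{lem:tight}
Each of the three bounds in Theorem~\ref{thm:ub} is attained, and $B_{2,1}(\Delta)=2\Delta-1$ for all $\Delta\ge1$.
\end{Lemma}

\begin{proof}
The conflict graph of $C_5$ is $K_5$, and each $1$-hop neighborhood has two links. Thus $\lambda^*(C_5)=5/2$ and $\mu(C_5)=2$, and the first two bounds both equal $\beta(C_5)=5/2$. (The bound \eqref{eq:old} gives $3$.) The third bound is attained in Example~\ref{ex:circ}.
\end{proof}

\begin{Example}
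Take the network of Example~\ref{ex:circ} with degree $\Delta-1$, and join one of its nodes to a leaf of the network in Proposition~\ref{prop:girth}. The result is connected and triangle-free, with maximum degree $\Delta$. The first part forces $\lambda\ge2\Delta-3$. The second forces $\imp(L_2(G))\ge\chi_f(H)/2=\Omega(\Delta/\log\Delta)$. Hence the right side of \eqref{eq:old} is $\Omega(\Delta^2/\log\Delta)$, while Theorem~\ref{thm:ub} gives at most $2\Delta-1$.
\end{Example}

\begin{Proposition}\label{prop:general}
For $K\ge2$ and $d,\Delta\ge1$,
$B_{K,d}(\Delta)\le2\Delta^{\max\{K-d,\lfloor K/2\rfloor\}}$.
\end{Proposition}

\begin{proof}
Let $T_d^*(\tau)\le1$ and put $j=\min\{d,\lceil K/2\rceil\}$. Let $Q_x$ be the set of links having an end within distance $j-1$ of the node $x$. These links lie in $G_{x,d}$, and their pairwise distances are at most $2j-2\le K-1$. Hence $\tau(Q_x)\le1$.

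Suppose that $f$ equals $e$ or conflicts with $e$. A shortest path from $e$ to $f$ contains a node $x$ within distance $K-j$ of an end of $e$ such that $f\in Q_x$. For fixed $e$ there are at most $2\sum_{i=0}^{K-j}(\Delta-1)^i\le2\Delta^{K-j}$ possible nodes $x$. Now apply \eqref{eq:row}.
\end{proof}

\subsection{The $2$-hop Model with $d\ge2$}

Throughout this subsection $K=2$. Links with large demands and links with small demands will be scheduled separately. Both parts use the following weighted version of an argument of Dhawan \cite{Dha}.

\begin{Lemma}\label{lem:entropy}
Let $H$ be a graph, let $x:V(H)\to(0,1]$, and let $D>1$. Suppose that each vertex $v$ has a random independent set $J_v\subseteq N_H(v)$ whose marginals $\pi_{vu}=\Pr[u\in J_v]$, $u\in N_H(v)$, are positive and satisfy
\[
\sum_{u\in N_H(v)}x(u)\ln\frac{2}{\pi_{vu}}\le D.
\]
Then $\chi_f(H,x)\le16D/\ln D$.
\end{Lemma}

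\begin{proof}
For any nonempty vertex set $Y$, interchanging the sums gives
\[
\sum_{u\in Y}x(u)\sum_{v\in N_H(u)\cap Y}x(v)\ln\frac2{\pi_{vu}}\le D\sum_{v\in Y}x(v).
\]
So the inner sum is at most $D$ for some $u\in Y$. Placing this vertex last and repeating yields an ordering in which
\begin{equation}\label{eq:order}
\sum_{v\in N_H(u),\ v<u}x(v)\ln\frac2{\pi_{vu}}\le D\qquad\text{for every }u.
\end{equation}

Put $\alpha=(\ln D)/(4D)$, so that $\ln(1/\alpha)\ge\frac12\ln D$. Start with $I=\emptyset$ and weights $p(u)=\alpha x(u)$. A vertex is \emph{frozen} once its weight exceeds $1$. Process the vertices in order, skipping frozen ones. When $v$ is processed, do one of the following.
\begin{itemize}
\item With probability $1-p(v)$, change nothing.
\item With probability $p(v)/2$, add $v$ to $I$, and set the weights of its later unfrozen neighbors to $0$.
\item With probability $p(v)/2$, draw $J_v$. Multiply the weight of each later unfrozen neighbor $u$ by $2/\pi_{vu}$ if $u\in J_v$, and by $0$ otherwise.
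\end{itemize}
The set $I$ is independent, and each $p(u)$ is a martingale. For adjacent $u$ and $v$, the product $p(u)p(v)$ is a supermartingale. Indeed, a step in which at most one factor can change preserves its expectation. If both can change, the product either stays the same or becomes $0$, because an independent set cannot contain both vertices. Hence $\E[p(u)p(v)]\le\alpha^2x(u)x(v)$ at all times.

Let $\Phi(u)=p(u)\ln\bigl(p(u)/(\alpha x(u))\bigr)$, with $0\ln0=0$. Initially $\Phi(u)=0$. Processing an earlier neighbor $v$ increases $\Phi(u)$ by $p(u)p(v)\ln(2/\pi_{vu})$ in conditional expectation if both vertices are unfrozen, and leaves it unchanged otherwise. By \eqref{eq:order}, the final value satisfies $\E\Phi(u)\le\alpha^2x(u)D$.

A nonzero weight is never below its initial value, so $\Phi(u)\ge0$. If $u$ is frozen, then $\Phi(u)\ge\frac12p(u)\ln D$. The outcomes in which $u$ is frozen therefore contribute at most $2\alpha^2x(u)D/\ln D=\alpha x(u)/2$ to $\E p(u)=\alpha x(u)$. Since the weight of $u$ is final when its turn comes,
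\[
\Pr[u\in I]=\tfrac12\,\E\bigl[p(u)\mathbf{1}_{\{u\text{ unfrozen}\}}\bigr]\ge\frac{\alpha x(u)}4 .
\]
Thus $\chi_f(H,x)\le4/\alpha$.
\end{proof}

In the next two propositions, $G$ has maximum degree at most $\Delta\ge2$, and $T_2^*(\tau)\le1$. Let $\delta(a)\le1$ be the total demand of the links at node $a$. Let $A_w$ be the set of links with an end in $\Gamma(w)$. Then $\tau(A_w)\le\Delta$, and the links conflicting with $ww'$ are the other members of $A_w\cup A_{w'}$. Since $A_w$ lies in $G_{w,2}$, there is a random conflict-free set $M_w\subseteq A_w$ with
\[
\Pr[e\in M_w]=\tau(e)\qquad(e\in A_w).
\]

\begin{Proposition}\label{prop:heavy}
If $t\ge1$ and every nonzero demand is at least $1/t$, then $T^*(\tau)\le32\Delta\ln(4t)/\ln\Delta$.
\end{Proposition}

\begin{proof}
Let $H$ be the conflict graph on the links of positive demand. For such a link $e$, choose an end $w$ uniformly at random and put $J_e=M_w\cap N_H(e)$. All marginals are at least $1/(2t)$. Lemma~\ref{lem:entropy} applies with $x=\tau$ and $D=2\Delta\ln(4t)$.
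\end{proof}

For small demands these marginals are too low. In that case a random set of links is selected so that, near any selected link, the remaining conflicts can be resolved by choosing nodes instead of links. Dense parts of the network would defeat independent sampling, so links in such parts are sampled in batches taken from the local schedules.

\begin{Proposition}\label{prop:light}
If $55^{22}\le t\le\Delta$ and every demand is at most $1/t$, then $T^*(\tau)\le35200\,\Delta/\ln t$.
\end{Proposition}

\begin{proof}
Put $h=t^{1/22}\ge55$, $\theta=h^{-3}$ and $p=h/\Delta$.

\emph{Step 1: overlapping neighborhoods.} For each node $w$, define
\[
U_w=\Gamma(w)\cup\{b\in V:\tau(A_w\cap A_b)\ge\theta\Delta\}.
\]
Note that $b\in U_w$ if and only if $w\in U_b$. A link belongs to at most $2\Delta$ of the sets $A_b$, so $\sum_b\tau(A_w\cap A_b)\le2\Delta^2$. It follows that $|U_w|\le3\Delta/\theta$.

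Let $F_w$ consist of the links of $A_w$ with both ends in $U_w$. A link in $A_w\setminus F_w$ has a \emph{near} end in $\Gamma(w)$ and a \emph{far} end $b\notin U_w$, for which $\tau(A_w\cap A_b)<\theta\Delta$.

A set of $n$ nodes spans demand at most $n^2/t$, and $\min\{1,n^2/t\}\le n/\sqrt t$. Therefore, for each $w$,
\begin{equation}\label{eq:overlap}
\sum_{z\in V}\min\{1,\tau(F_z\cap F_w)\}
\le\frac1{\sqrt t}\sum_{z\in V}|U_z\cap U_w|
=\frac1{\sqrt t}\sum_{b\in U_w}|U_b|
\le\frac{9\Delta^2}{\theta^2\sqrt t}.
\end{equation}

\emph{Step 2: sampling.} Let $Z(e)=\{w:e\in F_w\}$. Call $e$ \emph{common} if $|Z(e)|\ge\theta\Delta$, and \emph{rare} otherwise. Generate the following random sets, called batches, independently of each other.
\begin{itemize}
\item Each rare link $e$ has a batch, which is $\{e\}$ with probability $p\tau(e)$ and is empty otherwise.
\item Each node $z$ has a batch. With probability $p/(\theta\Delta)=h^4/\Delta^2\le1$, draw $M_z$, and put each common link $e\in M_z\cap F_z$ into the batch independently with probability $\theta\Delta/|Z(e)|$. Otherwise leave the batch empty.
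\end{itemize}
Every batch is conflict-free, and every link satisfies
\begin{equation}\label{eq:marg}
\sum_{\text{batches }Y}\Pr[e\in Y]=p\tau(e).
\end{equation}

\emph{Step 3: deletion.} Suppose that $e$ occurs in a batch $Y$, and let $S'$ be the union of the other batches. Call this occurrence \emph{good} if all of the following hold.
\begin{enumerate}
\item[(i)] $e\notin S'$.
\item[(ii)] If $e$ is rare, no link of $S'$ has an end in $Z(e)$.
\item[(iii)] For each end $w$ of $e$, no node batch other than $Y$ meets $F_w$.
\item[(iv)] For each end $w$ of $e$, there are no distinct $f,f'\in S'\cap A_w$ such that $f\notin F_w$ and $f'\in A_b$, where $b$ is the far end of $f$.
\item[(v)] $\displaystyle\sum_{w\in e}\ \sum_{a\in\Gamma(w)}\ \sum_{f\in S',\,f\ni a}\ln\frac{8}{\delta(a)}\le50h$.
\end{enumerate}
Conditioning on $e\in Y$ does not affect the other batches. By \eqref{eq:marg}, condition (i) fails with probability at most $p\tau(e)\le1/h$, and (ii) fails with probability at most $p\theta\Delta\le1/h$. By \eqref{eq:overlap}, (iii) fails with probability at most
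\[
2\cdot\frac{p}{\theta\Delta}\cdot\frac{9\Delta^2}{\theta^2\sqrt t}=\frac{18}{h}.
\]
Two links $f,f'$ as in (iv) conflict, so they can occur only in different batches. By independence and \eqref{eq:marg}, both occur with probability at most $p^2\tau(f)\tau(f')$. Hence (iv) fails with probability at most $2p^2\cdot\Delta\cdot\theta\Delta=2/h$. Since $y\ln(8/y)\le\ln8$ on $(0,1]$, the sum in (v) has expectation at most $2h\ln8$. By Markov's inequality, (v) fails with probability less than $1/10$.

The total failure probability is at most $22/h+1/10\le1/2$. Let $S$ be the set of links having a good occurrence. By (i), a link has at most one good occurrence, so
\begin{equation}\label{eq:S}
\Pr[e\in S]\ge p\tau(e)/2\qquad(e\in L).
\end{equation}

\emph{Step 4: scheduling $S$.} Fix the outcome, a link $e\in S$ and an end $w$ of $e$. Put $S_w=(S\cap A_w)\setminus\{e\}$. Each $f\in S_w$ conflicts with $e$, so it occurs in a different batch. It cannot lie in $F_w$: if $f$ is common this would violate (iii) for $e$, and if $f$ is rare it would violate (ii) for $f$. By (iv), the far end of a link of $S_w$ is adjacent to no end of another link of $S_w$. Thus two links of $S_w$ conflict only if their near ends are adjacent.

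Draw a fresh copy of $M_w$ and choose one end of each of its links uniformly at random. The chosen nodes form an independent set of $G$. A node $a\in\Gamma(w)$ is chosen with probability $\delta(a)/2$, because all its links belong to $A_w$ and at most one of them belongs to $M_w$. The links of $S_w$ whose near ends are chosen form a conflict-free set.

Let $J_e$ be this set for a uniformly random end $w$ of $e$. A link $f\in S_w$ with near end $a$ then has $\pi_{ef}\ge\delta(a)/4$. By (v), Lemma~\ref{lem:entropy} applies to $L_2(G)[S]$ with $x\equiv1$ and $D=50h$. So $T^*(\mathbf{1}_S)\le800h/\ln h$ for every outcome. By \eqref{eq:S} and convexity,
\[
T^*(\tau)\le\frac2p\,\E\,T^*(\mathbf{1}_S)\le\frac{1600\Delta}{\ln h}=\frac{35200\Delta}{\ln t}.\qedhere
\]
\end{proof}

\begin{Theorem}\label{thm:two}
There is an absolute constant $C$ such that $B_{2,d}(\Delta)\le C\Delta/\sqrt{\ln\Delta}$ for all $d\ge2$ and $\Delta\ge2$.
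\end{Theorem}

\begin{proof}
Since $T_d^*\ge T_2^*$, it is enough to treat $d=2$. By Proposition~\ref{prop:general}, it may be assumed that $\Delta$ is large. Let $T_2^*(\tau)\le1$ and put $t=\exp(\sqrt{\ln\Delta})$. Write $\tau=\tau'+\tau''$, where $\tau'$ retains the demands exceeding $1/t$ and $\tau''$ retains the others. Propositions~\ref{prop:heavy} and~\ref{prop:light} give
\[
T^*(\tau)\le T^*(\tau')+T^*(\tau'')
\le\frac{32\Delta\ln(4t)}{\ln\Delta}+\frac{35200\Delta}{\ln t}
=O\!\left(\frac{\Delta}{\sqrt{\ln\Delta}}\right).\qedhere
\]
\end{proof}

\subsection{The Tradeoff between Locality and Performance}

The bounds can now be stated as a sufficient condition for admission control. To apply it, a node needs no global information other than $\Delta$.

\begin{Theorem}\label{thm:tradeoff}
Let $K\ge2$, $d\ge1$ and $\Delta\ge2$. With $C$ as in Theorem~\ref{thm:two}, put
\[
\rho=\begin{cases}
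2\Delta-1,&K=2,\ d=1,\\
C\Delta/\sqrt{\ln\Delta},&K=2,\ d\ge2,\\
2\Delta^{\max\{K-d,\lfloor K/2\rfloor\}},&K\ge3.
\end{cases}
\]
In a network of maximum degree at most $\Delta$ under $K$-hop interference, $\tau$ is feasible whenever $T^*(G_{v,d},\tau)\le1/\rho$ for all nodes $v$.

The least factor that distance-$d$ algorithms can guarantee on all such networks is $B_{K,d}(\Delta)$. It equals $\rho$ in the first case, is $\Omega(\rho/\sqrt{\ln\Delta})$ in the second, and lies between $c_K\rho$ and $\rho$ in the third, where $c_K>0$ depends only on $K$.
\end{Theorem}

\begin{proof}
Sufficiency follows from Theorems~\ref{thm:ub} and~\ref{thm:two} and Proposition~\ref{prop:general}. Lemma~\ref{lem:opt} identifies the least factor. The lower bounds in the first two cases are Lemma~\ref{lem:tight} and Proposition~\ref{prop:girth}. In the third case, use Proposition~\ref{prop:debruijn} if $d\le\lceil K/2\rceil$ and Theorem~\ref{thm:lb} otherwise. The values $\Delta<2K+7$ are covered by $B_{K,d}(\Delta)\ge1$.
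\end{proof}

\section{Concluding Remarks}\label{sec:conc}

The bound \eqref{eq:old} has been replaced by one that is never weaker and that has the exact worst-case dependence on the maximum degree. For every $K\ge3$ and every radius $d$, the worst-case factor has been determined up to a constant depending on $K$. In contrast with the $1$-hop model, no fixed radius gives a factor independent of the degree when $K\ge2$. The networks that show this grow with $d$.

Several questions remain. First, the order of $B_{2,d}(\Delta)$ for $d\ge2$ is determined here only within a factor $O(\sqrt{\log\Delta})$. When all links have the same demand and the maximum degree is $\Delta$, Proposition~\ref{prop:light} with $t=\Delta$ gives $T^*/T_2^*=O(\Delta/\log\Delta)$. It would be interesting to know whether this holds for arbitrary demands. Second, the supremum of $\beta(G)$ over planar networks is at least $4$, as is seen by loading $K_4$, and at most $5$; its value is left open. Third, the local optimization at each node has been treated as free, and the tradeoff between performance and local computation deserves further study.

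\end{document}
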